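# A Short Proof of the z-Cover Theorem for Decomposing Matrices into Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the polytope of decompositions of a matrix into bordered block diagonal form with $\beta\ge2$ blocks of capacity $\kappa\ge2$. Borndörfer, Ferreira, and Martin determined when a generalized $z$-cover inequality is valid for this polytope and when it defines a facet. We give a short, self-contained proof. The tight decompositions span a coordinate subspace, so the dimension of the face is found by counting variables. This settles necessity and sufficiency together. The same argument yields their four other facet theorems, one with a small correction. As a supplement, we characterize the facet defining bin-packing inequalities, which they left open.

**Keywords.** matrix decomposition, node separator, polyhedral combinatorics, facets

**Mathematics Subject Classification (MSC 2020).** 90C57, 90C10

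## 1 Introduction

The *matrix decomposition problem* asks to distribute as many rows of a matrix as possible over $\beta$ blocks of at most $\kappa$ rows each. Rows with a nonzero entry in a common column may not go to different blocks. Borndörfer, Ferreira, and Martin [1998], cited below as BFM, studied the associated polytope and based a branch-and-cut algorithm on their results. We use the theorem numbers of their preprint and their standing assumptions $\beta\ge2$ and $\kappa\ge2$.

BFM do not single out a main theorem. We take it to be the *generalized $z$-cover theorem*, BFM 3.7, their most general facet theorem for block-invariant inequalities. It concerns the inequality saying that at most $\kappa$ of $\kappa+k$ given rows are assigned. Validity is characterized by $k$-node connectivity, and the facet property by the existence of certain node cuts. We also prove their other four facet theorems, BFM 3.3, 3.5, 3.6, and 3.8.

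The proof of BFM 3.7 is given by analogy with BFM 3.6, which in turn refers to BFM 3.5. When written out, it embeds the face in an unknown facet, equates the coefficients of that facet within and between blocks, and shows that the other coefficients vanish. The converse is a separate argument with a stronger valid inequality.

We compute the linear span of the face instead. It turns out to be a coordinate subspace, so the only question is which variables can equal one on the face. The answer comes from the same observation that decides validity: $\kappa+1$ rows can be assigned together exactly when they induce a disconnected graph. No unknown facet, comparison between blocks, or separate converse is needed. The result is also stronger, since it gives the dimension of the face when this is not a facet. The whole proof consists of Lemma 3.1 and Theorem 3.4.

The ingredients are elementary and have precedents. Our tight decompositions are those of BFM, and the observation on $\kappa+1$ rows is their validity argument for BFM 3.6. The linear algebra in Lemma 3.1 is familiar from the clique facets of Padberg [1973], their extension to independence systems by Nemhauser and Trotter [1974], and minimal covers of knapsacks, see Balas [1975]. Laurent [1989] gives a general sufficient condition for 0/1 facets of independence systems. None of these results is assumed here. What we contribute is the reduction of all five theorems, in both directions, to one dimension count.

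Section 2 fixes the model. Section 3 proves the lemma and the facet theorems. It ends with two supplements, on bin-packing inequalities and on compositions of cliques, that the main proof does not use.

## 2 Integer Programming Formulation and Related Problems

Let $A$ be a matrix with row set $V=\{1,\dots,m\}$. In its *row intersection graph* $G=(V,E)$, two distinct rows are adjacent if they have nonzero entries in a common column. Put $B=\{1,\dots,\beta\}$ and $\Omega=V\times B$. The variable $x_i^b$ indicates that row $i$ is assigned to block $b$, and $z_i:=\sum_{b\in B}x_i^b$. A *block decomposition* is a vector $x\in\{0,1\}^\Omega$ with

$$
z_i\le1\quad(i\in V),\qquad
\sum_{i\in V}x_i^b\le\kappa\quad(b\in B),\qquad
x_i^b+x_j^{b'}\le1\quad(ij\in E,\ b\ne b').
$$

Let $P=P(A,\beta,\kappa)$ be the convex hull of these vectors. It contains $0$ and all unit vectors $e_u$, $u\in\Omega$, so $\dim P=m\beta$.

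A set $T\subseteq\Omega$ is *feasible* if its incidence vector $\chi^T$ is a block decomposition. Feasibility is preserved by taking subsets and by permuting the blocks. A set of rows is *assignable* if some block decomposition assigns all of them. We abbreviate sums as in $x(S)=\sum_{u\in S}x_u$, and write $W+i$ and $W-i$ for adding and deleting an element.

A *node cut* of a graph is a set of nodes whose deletion leaves a disconnected graph. The original graph need not be connected. An *articulation point* is a node that forms a node cut by itself. A graph with more than $k$ nodes is *$k$-node connected* if it has no node cut with fewer than $k$ nodes.

In terms of $G$, matrix decomposition is the capacitated vertex separator problem, see Furini, Ljubić, Malaguti, and Paronuzzi [2022]. Related polytopes are studied by Balas and de Souza [2005] for two nonempty blocks, and by Oosten, Rutten, and Spieksma [2007] and Ben-Ameur, Mohamed-Sidi, and Neto [2015] for an unlimited number of blocks. Andres, Di Gregorio, Irmai, Naumann, and Zhao [2026] review this literature. We know of no later proof of BFM 3.7.

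## 3 Polyhedral Investigations

Consider a valid inequality $x(S)\le r$ for $P$, where $S\subseteq\Omega$ and $r$ is a positive integer. Call a feasible set $T$ *tight* if $|T\cap S|=r$. Let $U$ be the union of the tight sets, and let $L$ be the linear span of their incidence vectors. Then $L$ lies in the coordinate subspace $\mathbb R^U$.

**3.1 Lemma (Dimension)**

*(a) If $T\subseteq S$ has $r+1$ elements and all its $r$-subsets are feasible, then $e_u\in L$ for every $u\in T$.*

*(b) If $e_u\in L$ for every $u\in S$, then the face defined by $x(S)\le r$ has dimension $|U|-1$. In particular, it is a facet if and only if $U=\Omega$.*

**Proof.** (a) The sets $T-u$, $u\in T$, are tight, and their incidence vectors sum to $r\chi^T$. Hence $e_u=\chi^T-\chi^{T-u}\in L$.

(b) If a tight set $T$ contains $u\notin S$, then $T-u$ is tight too, and again $e_u=\chi^T-\chi^{T-u}\in L$. Thus $L=\mathbb R^U$. The face lies in a hyperplane that misses the origin, so its dimension is $\dim L-1$. $\square$

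### 3.1 Block-Discernible Inequalities

We first apply the lemma to two classes whose coefficients may depend on the block. The *conflict graph* $G_c$ has node set $\Omega$, and its edges are the infeasible pairs. As $\kappa\ge2$, the capacity constraints contribute no edges.

**3.2 Theorem (Clique; BFM 3.3)** *For $Q\subseteq\Omega$, the inequality $x(Q)\le1$ is valid for $P$ exactly when $Q$ is a clique of $G_c$. It defines a facet exactly when $Q$ is a maximal clique.*

**Proof.** Validity means that $Q$ contains no feasible pair. In that case the singletons in $Q$ are tight, so Lemma 3.1 (b) applies. An element $v\notin Q$ lies in $U$ if and only if $\{u,v\}$ is feasible for some $u\in Q$, that is, if and only if $Q+v$ is not a clique. $\square$

**3.3 Theorem (Block Capacity; BFM 3.5, corrected)** *For $b\in B$, the constraint $\sum_{i\in V}x_i^b\le\kappa$ defines a facet of $P$ exactly when every node of $G$ has degree at most $m-\kappa-1$.*

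**Proof.** If $m\le\kappa$, the degree condition fails, and the face has at most one point and is not a facet. If $m>\kappa$, Lemma 3.1 (a) applies to every $(\kappa+1)$-subset of $V\times\{b\}$. A pair $(i,b')$ with $b'\ne b$ lies in $U$ if and only if there are $\kappa$ rows different from $i$ and not adjacent to $i$. Now apply Lemma 3.1 (b). $\square$

The preprint bounds the number of neighbors by $m-\kappa$, which is correct only if a row counts as its own neighbor. For example, let $m=3$, $\beta=\kappa=2$, and let $12$ be the only edge. All degrees are at most $m-\kappa$. Yet the capacity constraint of block 1 is dominated by the valid inequality $x_1^1+x_2^1+x_3^1+x_1^2\le2$.

### 3.2 Block-Invariant Inequalities

We turn to inequalities with left-hand side $z(W)=x(W\times B)$, beginning with the main theorem.

**3.4 Theorem (Generalized z-Cover; BFM 3.7)** *Let $W\subseteq V$ have $\kappa+k$ elements, $k\ge1$. The inequality*

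$$z(W)\le\kappa$$

*is valid for $P$ exactly when $G[W]$ is $k$-node connected.*

*Suppose it is valid, and let $D$ be the set of rows $i\notin W$ for which $G[W+i]$ has no node cut $N$ with $|N|=k$ and $i\notin N$. Then the face it defines has dimension $\beta(m-|D|)-1$. In particular, this face is a facet exactly when $D=\emptyset$.*

**Proof.** We use the following observation twice.

$$\text{A set of $\kappa+1$ rows is assignable if and only if it induces a disconnected graph.}\tag{1}$$

Indeed, assigning these rows takes at least two blocks, and no edge joins different blocks. Conversely, if the graph is disconnected, one component fits into block 1 and the remaining rows fit into block 2.

The inequality fails if and only if some $\kappa+1$ rows of $W$ are assignable. By (1), this means that $G[W]$ has a node cut of size $k-1$. Any smaller node cut can be enlarged to this size while sparing two nodes that it separates. This proves the first claim.

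Let the inequality be valid. Any $\kappa$ rows fit into one block, so Lemma 3.1 (a) applies to every $(\kappa+1)$-subset of $W\times\{b\}$, for every $b$. Thus $e_u\in L$, and hence $u\in U$, for all $u\in W\times B$. For $i\notin W$, the pair $(i,b)$ lies in $U$ if and only if $R+i$ is assignable for some $\kappa$-subset $R$ of $W$. By (1), this says that the $k$-set $W\setminus R$ is a node cut of $G[W+i]$. Therefore $U=(V\setminus D)\times B$, and Lemma 3.1 (b) gives the dimension. $\square$

The case $k=1$ reads as follows.

**3.5 Corollary (z-Cover; BFM 3.6)** *Let $|W|=\kappa+1$. Then $z(W)\le\kappa$ is valid for $P$ exactly when $G[W]$ is connected. If valid, it defines a facet exactly when $G[W+i]$ has an articulation point other than $i$ for every $i\notin W$.*

**3.6 Corollary (z-Clique; BFM 3.8)** *For a clique $Q$ of $G$, the inequality $z(Q)\le\kappa$ is valid for $P$. It defines a facet exactly when $|Q|>\kappa$ and every row outside $Q$ has at least $\kappa$ non-neighbors in $Q$.*

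**Proof.** The assigned rows of a clique share a block, which gives validity. If $|Q|\le\kappa$, the face is empty or satisfies the $\kappa\ge2$ independent equations $z_i=1$, $i\in Q$. Otherwise Theorem 3.4 applies. For a $\kappa$-subset $R$ of $Q$, the set $Q\setminus R$ is a node cut of $G[Q+i]$ if and only if $i$ has no neighbor in $R$. $\square$

This completes the five facet theorems. Our first supplement concerns the *bin-packing inequalities* of BFM 3.9. A set $W$ is assignable exactly when the components of $G[W]$ can be packed into $\beta$ bins of size $\kappa$. If they cannot, then $z(W)\le|W|-1$ is valid. BFM left open when this inequality defines a facet.

**3.7 Theorem (Bin-Packing)** *Suppose $W\subseteq V$ is not assignable. Then $z(W)\le|W|-1$ defines a facet of $P$ exactly when*

*(i) $W-i$ is assignable for every $i\in W$,*

*(ii) $|W|\le\beta\kappa$, and*

*(iii) for every $j\notin W$ there is an $i\in W$ such that $W-i+j$ is assignable.*

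**Proof.** Note that $|W|>\kappa\ge2$. If (i), (ii), or (iii) fails, the face satisfies $z_i=1$, $x(W\times\{1\})=\kappa$, or $z_j=0$, respectively. None of these equations is a multiple of $z(W)=|W|-1$, so the face is not a facet.

Assume all three conditions. By (i) and (iii), $U=\Omega$. Let $a\in\mathbb R^{W\times B}$ be orthogonal to the incidence vectors of all tight subsets of $W\times B$. By Lemma 3.1 (b), it suffices to show $a=0$. Fix blocks $b\ne b'$ and put $c_j=a_j^b-a_j^{b'}$ for $j\in W$.

Let $i\in W$, and let $K$ be its component in $G[W]$. Choose $t\in K$ such that $K-t$ is connected or empty. Assign $W-t$, and add $t$ to the block holding $K-t$, or to any block if $K=\{t\}$. This splits $W$ into sets $W_1,\dots,W_\beta$, possibly empty, with no edges between them. Number them so that $K\subseteq W_1$. All sets but $W_1$ have at most $\kappa$ rows, and $|W_1|=\kappa+1$ because $W$ is not assignable. By (ii) we may assume $|W_2|<\kappa$.

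For every $s\in W_1$, placing $W_1-s,W_2,\dots,W_\beta$ into the blocks in any order gives a tight set. Place the first two into $b$ and $b'$, and then swap them. Subtraction gives $c(W_1-s)=c(W_2)$. Hence $c$ is constant on $W_1$, and

$$\kappa|c_i|=|c(W_2)|\le(\kappa-1)\max_{j\in W}|c_j|.$$

Since $i$ was arbitrary, $c=0$. So $a_j^b=:a_j$ does not depend on $b$. By (i), $\sum_{j\in W-i}a_j=0$ for all $i\in W$, and these equations force $a=0$. $\square$

The second supplement concerns compositions of cliques. BFM derive their Theorem 3.12 from its special case 3.11 by adding artificial rows and projecting. This detour can be omitted, because their count for 3.11 already covers the general case.

**3.8 Theorem (Composition of Cliques; BFM 3.11 and 3.12)** *Let $Q_1,\dots,Q_p$ and $Q'_1,\dots,Q'_q$ be two partitions of $W\subseteq V$ into cliques of $G$, with $|Q_i\cap Q'_j|\le1$ for all $i,j$. Then $P$ satisfies*

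$$z(W)\le\max\Big\{\sum_{b\in B}\min\{\kappa,r_bs_b\}:\ r,s\in\mathbb Z_{\ge0}^{B},\ r(B)=p,\ s(B)=q\Big\}.$$

**Proof.** In a block decomposition, let block $b$ meet $r_b$ cliques of the first partition and $s_b$ of the second. A row of $W$ is determined by its two cliques, so block $b$ holds at most $\min\{\kappa,r_bs_b\}$ rows of $W$. A clique meets at most one block, so $r(B)\le p$ and $s(B)\le q$. Raising $r_1$ and $s_1$ until equality holds does not decrease the bound. $\square$

The remaining theorems of BFM, on odd cycles, $z$-cycles, stars, and strengthening, assert validity only and take a few lines each. We have no simplification of these.

## Summary and Conclusions

For $\beta,\kappa\ge2$, the face of a valid generalized $z$-cover inequality spans a coordinate subspace. It therefore fails to be a facet only when some variable vanishes on it, and observation (1) identifies these variables. The same count decides the clique, block capacity, $z$-cover, and $z$-clique inequalities. With an additional argument that swaps two blocks, it also decides the bin-packing inequalities.
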